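# The Complexity of Variational Inference with Skew Gaussian Families

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth, strongly log-concave target, the best Gaussian approximation in Kullback–Leibler divergence can be computed in polynomial time. A standard way to improve it is to add a skewness vector. The objective is then non-convex, and to our knowledge no global guarantee has been available. In this work, we determine how well this problem can be approximated. For Gaussian mean mixtures, including the skew Gaussian and the exponentially modified Gaussian, we compute a member of the family with divergence at most $(1+\eta)\,\mathrm{OPT}+\varepsilon$ in time $\exp(\mathrm{poly}(\kappa/\eta))\,\mathrm{poly}(d/\varepsilon)$. Here $d$ is the dimension and $\kappa$ is the condition number. The dimension-free factor $\mathrm{poly}(\kappa)$ is achievable in fully polynomial time. Conversely, the problem is NP-hard for inverse-polynomial $\eta$, even for logistic regression posteriors with $\kappa$ close to one. Under the randomized exponential time hypothesis, time exponential in a power of $1/\eta$ is necessary. The hardness extends to the class of all Gaussian variance-mean mixtures.

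## 1 Introduction

Variational inference approximates a density $\pi\propto e^{-U}$ on $\mathbb R^d$ by minimizing $F(q)=\mathrm{KL}(q\|\pi)$ over a family of distributions. When $U$ is convex and the family is Gaussian, this is a convex problem (Challis & Barber, 2013). Posteriors are often asymmetric, which has motivated variational inference with the skew Gaussian and related families (Ormerod, 2011; Lin et al., 2019a; Tan & Chen, 2025). These families have only $d$ more parameters than the Gaussian, and their gradients are easy to estimate. However, it has remained open whether their best member can be found efficiently.

The form of the guarantee matters. With enough data, the Gaussian approximation already has a small error (Katsevich & Rigollet, 2024), so a fixed additive tolerance says nothing about the benefit of skewness. We therefore ask for an error within a factor $1+\eta$ of the optimum, up to an additive term whose cost is a fixed polynomial.

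In this work, we answer the question in both directions.

- A spectral step followed by convex optimization attains $\mathrm{poly}(\kappa)\,\mathrm{OPT}+\varepsilon$ in polynomial time (Theorem 1).
- A search of bounded depth improves the factor to $1+\eta$. The exponents of $d$ and $1/\varepsilon$ in its cost do not depend on $\eta$ or $\kappa$ (Theorem 2).
- The dependence on $1/\eta$ cannot be made polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

Thus, for bounded $\kappa$, the problem has an efficient approximation scheme but, under this assumption, no fully polynomial one. The main tool is a comparison inequality (Lemma 5). It shows that whenever a skew direction is suboptimal, a computable matrix of small trace reveals a step toward the global optimum.

Our algorithms treat one skew direction and no variance mixing. The powers of $1/\eta$ in our upper and lower bounds differ, and we do not show that the exponential dependence on $\kappa$ is necessary.

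## 2 Related Works

Global rates for Gaussian and triangular location-scale families are given by Lambert et al. (2022), Diao et al. (2023), Domke et al. (2023) and Kim et al. (2023, 2026). Park et al. (2026) study acceleration and query lower bounds, and Jiang et al. (2024) treat product measures. These global results rest on convexity of the variational problem, which is lost once a skew direction has to be learned.

For skewed families, Lin et al. (2019a) give natural-gradient updates. Lin et al. (2019b) derive gradient identities by applying Stein's lemma conditionally on the mixing variable, a technique we use in Lemmas 1–3. Tan & Chen (2025) show that the objective has a stationary point at zero skewness and propose a reparameterization. Pozza et al. (2024) find the optimal skewing of a given symmetric approximation. None of these works bounds the cost of global optimization over the family.

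Our proofs use several other known ideas. Third moments are a classical way to find a skew direction (Loperfido, 2018). Brennan et al. (2020) select non-Gaussian directions from second moments of a score residual, and our matrix $D$ is a smoothed variant of theirs. Iterated Stein kernels appear in Fathi (2021), building on Courtade et al. (2019). The cubic form in our reduction is due to Nesterov (2003); see also Hillar & Lim (2013). Song et al. (2019) prove an analogous approximation scheme and exponential lower bound for low-rank tensor approximation.

## 3 Assumptions and Notation

We assume that $d\ge2$, that $U\in C^2(\mathbb R^d)$, and that
$$I\preceq\nabla^2U\preceq\kappa I$$
for a known $\kappa\ge2$. We also assume that the minimizer of $U$ lies in the unit ball. Rescaling and gradient descent reduce any smooth, strongly convex potential to this case.

**Definition 1.** Fix a log-concave random variable $W$ with mean $0$, variance $1$ and skewness $\beta=\mathbb EW^3\ne0$. For $\delta\in[0,1]$, let
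$$Y_\delta=\delta W+\sqrt{1-\delta^2}\,N,$$
where $N$ is an independent standard Gaussian. The *Gaussian mean mixture family* $\mathcal Q$ consists of the laws of
$$X=m+A\,(Y_\delta,Z),$$
where $m\in\mathbb R^d$, the matrix $A$ is invertible, $\delta\in[0,1]$, and $Z\sim\mathcal N(0,I_{d-1})$ is independent of $Y_\delta$.

The members with $\delta<1$ are exactly the mixtures $X\mid W\sim\mathcal N(m+W\alpha,\Omega)$ with $\alpha\in\mathbb R^d$ and $\Omega\succ0$. Our algorithms always return such a member.

**Example 1.** A standardized half-Gaussian $W$ gives the multivariate skew Gaussian of Azzalini & Dalla Valle (1996).

**Example 2.** A centered exponential $W$ gives the multivariate exponentially modified Gaussian.

With $K(\delta)=\mathrm{KL}(Y_\delta\|N)$, the objective is
$$F=\mathbb E\,U(X)-\log|\det A|+K(\delta)+\text{const}.\tag{1}$$
It is continuous with compact sublevel sets. We fix a minimizer $(m_*,A_*,\delta_*)$, with law $q_*$ and value $F_*=\mathrm{OPT}$.

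Running time counts arithmetic operations, evaluations of $U$ and $\nabla U$, and draws of $W$ and $N$. We assume that $K(\delta)$ can be computed to accuracy $\varepsilon$ in time $\mathrm{poly}(1/\varepsilon)$. In both examples this is a one-dimensional quadrature.

We write $x\lesssim y$ if $x\le\kappa^Cy$, where $C$ depends only on the law of $W$. The symbol $|\cdot|$ denotes the Euclidean norm, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. Throughout, $\eta,\varepsilon\in(0,1]$ and
$$\tau=F_*+\varepsilon.$$

## 4 Identities for Gaussian Mean Mixtures

We start with the univariate case. Let $p_\delta$ be the density of $Y_\delta$. Its relative Fisher information is
$$J(\delta)=\mathbb E\big(Y_\delta+(\log p_\delta)'(Y_\delta)\big)^2.$$
Decreasing $\delta$ runs the Ornstein–Uhlenbeck flow. For $c,c'\in[0,1]$, we therefore have the standard relations (Barron, 1986; Otto & Villani, 2000)
$$K(\delta)=\int_0^\delta\frac{J(t)}t\,dt,\qquad J(c\delta)\le c^2J(\delta),\qquad \mathcal W_2(Y_{c\delta},Y_{c'\delta})\le|c-c'|\sqrt{J(\delta)},\tag{2}$$
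where $\mathcal W_2$ is the Wasserstein distance. We also use Talagrand's inequality, $\mathcal W_2^2(q,\nu)\le2\,\mathrm{KL}(q\|\nu)$ for $1$-strongly log-concave $\nu$ (Otto & Villani, 2000).

**Lemma 1 (Small Skewness).** *For $\delta\le1/2$ and a universal constant $C$,*
$$J(\delta)\le\tfrac12\beta^2\delta^6+C\delta^8,\qquad K(\delta)\le\tfrac1{12}\beta^2\delta^6+C\delta^8.$$

The proof integrates by parts three times in $W$ and then applies Stein's lemma to $N$ given $W$. The same identities control the multivariate optimum.

**Lemma 2 (Regularity of the Optimum).** *The covariance $\Sigma_*=A_*A_*^T$ satisfies $(2\kappa)^{-1}I\preceq\Sigma_*\preceq2I$. Moreover, $J_*:=J(\delta_*)$ satisfies $J_*\le\kappa$ and $J_*\lesssim\delta_*^6$.*

Both proofs are in Appendix A.

## 5 Guarantees for a Fixed Skew Direction

Fix a unit vector $u$ and a value of $\delta$. The *slice* at $(u,\delta)$ consists of the laws of
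$$X=m+aT+LZ,\qquad T\sim Y_\delta,$$
where $a_1:=u\cdot a>0$ and $L$ is an invertible map from $\mathbb R^{d-1}$ to $u^\perp$.

In an orthonormal basis starting with $u$, we may take $A=(a,L)$ lower triangular with positive diagonal. Then (1) is $1$-strongly convex in $(m,A)$, as in Domke (2020). Let $F(u,\delta)$ denote its minimum.

At the minimizer of the slice, define the residual
$$\xi=\nabla_\perp U(X)-L^{-T}Z\in u^\perp,$$
where $\nabla_\perp$ is the gradient within $u^\perp$. Write $Z=\sqrt t\,Z'+\sqrt{1-t}\,Z''$ with independent standard Gaussians $Z',Z''$, and set
$$\xi_t=\mathbb E[\xi\mid T,Z'],\qquad D(u,\delta)=\int_0^1\sqrt{1-t}\;\mathbb E[\xi_t\xi_t^T]\,dt .$$

**Lemma 3 (Slices).**

*(a) The minimizer of a slice satisfies*
$$\mathbb E\nabla U(X)=0,\qquad\mathbb E[T\,\nabla U(X)]=u/a_1,\qquad\mathbb E[\nabla_\perp U(X)Z^T]=L^{-T}.\tag{3}$$
*In particular, $\xi$ is orthogonal to $1$, $T$ and $Z$. Also $|a|\le1$, and both $a_1$ and the singular values of $L$ lie in $[\kappa^{-1/2},1]$.*

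*(b) With probability $1-p$ and in time $\mathrm{poly}(d,\kappa,1/\varepsilon',1/p)$, we can compute an $\varepsilon'$-optimal member of the slice. At the same cost, we can estimate its objective (up to the constant in (1)) and $D(u,\delta)$ (in trace norm) within $\varepsilon'$.*

*(c) Let $w=\mathcal W_2(Y_\delta,Y_{\tilde\delta})$ and $|v|\le\sqrt2$. Replacing $\delta$ by $\tilde\delta$ changes $\sqrt{\operatorname{tr}D}$ and $\sqrt{v^TDv}$ by $\lesssim w$. If $\tilde\delta\le\delta$, then $F(u,\tilde\delta)-F(u,\delta)\lesssim w$.*

The unsmoothed quantity $\mathbb E|\xi|^2$ can be much larger than the divergence. Smoothing removes this problem.

**Lemma 4 (Trace Bound).** $\operatorname{tr}D(u,\delta)\le8\kappa\,F(u,\delta)$.

Next, we compare a slice with the global optimum. Let $e=A_*^Tu/|A_*^Tu|$, and let $\theta=\theta(u)$ be the angle between $e$ and the first coordinate vector $e_1$. For $0<\theta\le\pi/2$, define a unit vector $e'\perp e$ and a vector $v$ by
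$$e_1=\cos\theta\;e+\sin\theta\;e',\qquad v=A_*e'.$$
Then $v\perp u$ and $|v|\le\sqrt2$. Moving $u$ slightly in a direction positively correlated with $v$ decreases $\theta$. The algorithm knows neither $\theta$ nor $v$.

**Lemma 5 (Comparison).** *Let $\theta\le\pi/2$ and $\delta=\delta_*\cos\theta$. If $\theta=0$, then $F(u,\delta)=F_*$. Otherwise,*
$$F(u,\delta)-F_*\le3\kappa\sqrt{J_*}\,\sin\theta\,\sqrt{v^TD(u,\delta)\,v}.$$

The key idea is to couple the slice minimizer with $q_*$ and use the convexity of $U$. The affine part of the displacement is handled by (3). What remains is a scalar displacement along $v$. We realize it by a Föllmer drift, so that it interacts with $\xi$ only through $\xi_t$. Lemmas 3–5 are proved in Appendix B.

By Lemma 4, $v^TDv\le16\kappa F(u,\delta)$. Substituting this into Lemma 5 and using the arithmetic–geometric mean inequality gives
$$F(u,\delta_*\cos\theta)\le2F_*+144\,\kappa^3J_*\sin^2\theta.\tag{4}$$

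## 6 Guarantees for an Unknown Skew Direction

### 6.1 A Dimension-free Factor

**Lemma 6 (Initialization).** *In time $\mathrm{poly}(d,\kappa,1/\varepsilon)$, we can compute a unit vector $u_0$ such that, with probability $0.99$, one of $\pm u_0$ has angle $\theta_0\le\pi/2$ with $J_*\sin^2\theta_0\lesssim\tau$.*

The vector $u_0$ comes from the leading singular vector of the third moments of $\pi$. Together with (4), it gives our first guarantee.

**Theorem 1 (Polynomial-time Approximation).** *In time $\mathrm{poly}(d,\kappa,1/\varepsilon)$, we can compute $q\in\mathcal Q$ such that, with probability $0.9$,*
$$F(q)\le\kappa^CF_*+\varepsilon.$$
*The constant $C$ depends only on the law of $W$.*

### 6.2 An Approximation Scheme

Let $k=\lceil(\kappa/\eta)^{C_0}\rceil$ for a sufficiently large constant $C_0$. Let $\mathcal G$ be the set of multiples of $(\varepsilon/k)^2$ in $[0,1)$. The algorithm is as follows.

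1. Compute $u_0$ from Lemma 6.
2. For each root $\pm u_0$, each power of two $\sigma\in[\sqrt\varepsilon,1]$ and each $\hat\delta\in\mathcal G$, grow a tree of depth $k^2$. The children of a node $u$ are formed as follows.
   - For each $j=0,\dots,k$, compute a positive semidefinite estimate $\hat D$ on $u^\perp$ of $D\big(u,\hat\delta(1-j\sigma^2/k)\big)$, with trace-norm error at most $\varepsilon/k^2$.
   - For each of the $\min(k,d-1)$ leading unit eigenvectors $g$ of $\hat D$, add the normalizations of $u\pm(\sigma/k)g$ as children.
3. Solve the slice $(u,\delta)$ for every node $u$ and every $\delta\in\mathcal G$. Return the solution with the smallest estimated objective.

**Theorem 2 (Approximation Scheme).** *The algorithm runs in time $\exp(\mathrm{poly}(\kappa/\eta))\cdot\mathrm{poly}(d/\varepsilon)$. With probability $0.9$, it returns $q\in\mathcal Q$ with*
$$F(q)\le(1+\eta)F_*+2\varepsilon.$$

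At a suboptimal node, Lemmas 4 and 5 force $v$ to correlate with a leading eigenvector of $D$. Some child is therefore closer to the optimum. All the relevant quantities scale with $\tau$, so the depth depends on neither $d$ nor $\varepsilon$. The proofs for this section are in Appendix C.

## 7 Hardness for Gaussian Variance-mean Mixtures

The lower bound applies to a wider class of families.

**Definition 2.** A distribution is *axial* if it is the law of $m+AY$, where $A$ is invertible and the law of $Y$ is invariant under all orthogonal maps fixing $e_1$. Its *axis* is $Ae_1/|Ae_1|$.

**Example 3.** Every Gaussian variance-mean mixture $\mathcal N(m+V_1\alpha,\,V_2\Omega)$ is axial, for any joint law of the scalars $V_1$ and $V_2>0$. If $\alpha\neq0$, its axis is $\alpha/|\alpha|$.

For a graph with $n$ vertices, nonempty edge set $E$ and clique number $\omega$, define
$$p(x)=\sum_{\{i,j\}\in E}x_i\,x_j\,x_{ij}.$$
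There is one coordinate for each vertex and one for each edge. We add unused coordinates so that $d=100n^2$.

**Theorem 3 (Hardness).** *From the graph, we can construct in polynomial time a number $\varepsilon\ge n^{-C}$ and a posterior $\pi$ on $\mathbb R^d$ with the following properties.*

*(a) It is a logistic regression posterior with a fixed offset and a Gaussian prior, and $\|\nabla^2U-I\|_{\mathrm{op}}\le1/d$ everywhere.*

*(b) Let $\mathcal Q'\supseteq\mathcal Q$ be any family of axial distributions, and let $\eta=1/(25n^4)$. If $q\in\mathcal Q'$ satisfies $F(q)\le(1+\eta)\inf_{\mathcal Q'}F+\varepsilon$, then its axis $\bar a$ satisfies*
$$0\le1-\frac1\omega-\frac{27}2\,p(\bar a)^2\le\frac1{5n^2}.$$

The proof is in Appendix D. Distinct values of $1/\omega$ differ by more than $1/n^2$, so the axis determines $\omega$. Computing $\omega$ is NP-hard, and it takes time $2^{\Omega(n)}$ under the exponential time hypothesis (Impagliazzo et al., 2001). This gives the following corollary in the Turing model.

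**Corollary 3.1.** *Consider randomized algorithms that return such a $q$, with its axis, for all $\eta,\varepsilon$ and all such posteriors of condition number at most $2$. None runs in time $\mathrm{poly}(d,1/\eta,1/\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, none runs in time $2^{o(\eta^{-1/4})}\,\mathrm{poly}(d/\varepsilon)$.*

The corollary covers the skew Gaussian, the exponentially modified Gaussian, the skew-$t$ family with degrees of freedom in $(0,\infty]$, and the class of all Gaussian variance-mean mixtures.

## References

- Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. *Biometrika*.
- Barron, A. (1986). Entropy and the central limit theorem. *Ann. Probab.*
- Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.*
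- Brennan, M., Bigoni, D., Zahm, O., Spantini, A. and Marzouk, Y. (2020). Greedy inference with structure-exploiting lazy maps. *NeurIPS*.
- Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *JMLR*.
- Courtade, T., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. IHP Probab. Stat.*
- Dalalyan, A. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B*.
- Diao, M., Balasubramanian, K., Chewi, S. and Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*.
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
- Domke, J., Garrigos, G. and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
- Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.*
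- Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*.
- Hillar, C. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *JACM*.
- Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS*.
- Jiang, Y., Chewi, S. and Pooladian, A.-A. (2024). Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. *COLT*.
- Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*
- Kim, K., Oh, J., Wu, K., Ma, Y.-A. and Gardner, J. (2023). On the convergence of black-box variational inference. *NeurIPS*.
- Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. and Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.
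- Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*
- Lin, W., Khan, M. E. and Schmidt, M. (2019a). Fast and simple natural-gradient variational inference with mixture of exponential-family approximations. *ICML*.
- Lin, W., Khan, M. E. and Schmidt, M. (2019b). Stein's lemma for the reparameterization trick with exponential family mixtures. arXiv preprint.
- Loperfido, N. (2018). Skewness-based projection pursuit: a computational approach. *Comput. Statist. Data Anal.*
- Motzkin, T. and Straus, E. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*
- Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
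- Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE discussion paper.
- Ormerod, J. (2011). Skew-normal variational approximations for Bayesian inference. Technical report.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Park, J. R., Jang, U. and Chen, Y. (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
- Pozza, F., Durante, D. and Szabo, B. (2024). Skew-symmetric approximations of posterior distributions. arXiv preprint.
- Song, Z., Woodruff, D. and Zhong, P. (2019). Relative error tensor low rank approximation. *SODA*.
- Tan, L. S. L. and Chen, A. (2025). Variational inference based on a subclass of closed skew normals. *J. Comput. Graph. Statist.*

## A Identities for Gaussian Mean Mixtures

### A.1 Proof of Lemma 1

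A log-concave variable with variance one satisfies $\operatorname{Var}f(W)\le12\,\mathbb Ef'(W)^2$ (Bobkov, 1999). Let $p_W$ be the density of $W$. For centered $g\in L^2(p_W)$, define on the interior of the support
$$(\mathcal Tg)(w)=\frac1{p_W(w)}\int_w^\infty g\,p_W .$$
When $f'$ is bounded and compactly supported in that interior, Fubini's theorem gives
$$\mathbb E[g(W)f(W)]=\mathbb E[(\mathcal Tg)(W)f'(W)].\tag{5}$$
The left side is at most $\sqrt{12}\,\|g\|_2\|f'\|_2$. Hence $\|\mathcal Tg\|_2\le\sqrt{12}\,\|g\|_2$. By density, (5) extends to all locally absolutely continuous $f$ with $f'\in L^2(p_W)$.

Let $\psi_1=\mathcal T(\mathrm{id})$ and $\psi_{j+1}=\mathcal T(\psi_j-\mathbb E\psi_j)$. Then $\psi_1\ge0$. By (5),
$$\mathbb E\psi_1=1,\qquad\mathbb E\psi_2=\mathbb E[W\psi_1]=\beta/2,\qquad\|\psi_3\|_2^2\le12^3.$$

Write $Y=Y_\delta$ and $s=\sqrt{1-\delta^2}$. For smooth, compactly supported $f$, we apply (5) in $W$ and Stein's lemma in $N$:
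$$\begin{aligned}\mathbb E[Yf(Y)-f'(Y)]&=\delta^2\,\mathbb E[(\psi_1-1)f'(Y)]\\&=\delta^3\,\mathbb E[\psi_2f''(Y)]\\&=\tfrac12\beta\delta^3\,\mathbb Ef''(Y)+\delta^4\,\mathbb E[\psi_3f'''(Y)].\end{aligned}$$
Given $W$, Stein's lemma yields $\mathbb E[f^{(j)}(Y)\mid W]=s^{-j}\,\mathbb E[\mathrm{He}_j(N)f(Y)\mid W]$, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. Therefore,
$$Y+(\log p_\delta)'(Y)=\mathbb E\Big[\frac{\beta\delta^3}{2s^2}\mathrm{He}_2(N)+\frac{\delta^4}{s^3}\psi_3(W)\,\mathrm{He}_3(N)\;\Big|\;Y\Big].$$
The two terms inside the expectation are orthogonal, so
$$J(\delta)\le\frac{\beta^2\delta^6}{2s^4}+\frac{6\cdot12^3\,\delta^8}{s^6}.$$
Since $|\beta|\le2\|\psi_2\|_2\le24$, the first claim follows. The second follows from (2). ∎

### A.2 Proof of Lemma 2

For any $X=m+aY_\delta+A_2Z$, identity (5) and Stein's lemma given $W$ show that
$$\mathbb E[Y_\delta\nabla U(X)]=\tilde Ha,\qquad\mathbb E[\nabla U(X)Z^T]=\bar HA_2,\tag{6}$$
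where
$$\tilde H=\mathbb E\big[(\delta^2\psi_1(W)+1-\delta^2)\nabla^2U(X)\big],\qquad\bar H=\mathbb E\nabla^2U(X).$$
Both matrices lie between $I$ and $\kappa I$.

Write $A_*=(a,A_2)$. Stationarity in $A$ gives $A_*^{-T}=(\tilde Ha,\bar HA_2)$. Thus $a^T\tilde Ha=1$ and $A_2^T\bar HA_2=I$. It follows that $|a|\le1$ and $\|A_2\|_{\rm op}\le1$, so $\|A_*\|_{\rm op}^2\le2$. Likewise,
$$\|A_*^{-1}\|_{\rm op}^2\le|\tilde Ha|^2+\|\bar HA_2\|_{\rm op}^2\le2\kappa.$$

Now suppose $\delta_*>0$, and let $0<c<1$. Replace $Y_{\delta_*}$ by $cY_{\delta_*}+\sqrt{1-c^2}\,N'$ with a new Gaussian $N'$. The result has the law of $Y_{c\delta_*}$. By smoothness, $\mathbb EU(X)$ increases by at most
$$-(1-c)+\kappa|a|^2(1-c)\le\kappa(1-c).$$
Optimality of $\delta_*$ and (2) then give
$$\kappa(1-c)\ge K(\delta_*)-K(c\delta_*)\ge J(c\delta_*)\log(1/c).$$
Hence $J(c\delta_*)\le\kappa$. Fisher information is lower semicontinuous, so $J_*\le\kappa$. This gives $J_*\lesssim\delta_*^6$ when $\delta_*\ge1/2$, and Lemma 1 gives it otherwise. ∎

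## B Guarantees for a Fixed Skew Direction

### B.1 Proof of Lemma 3

**(a)** The objective depends on $L$ only through $LL^T$. The triangular minimizer is therefore also stationary among all invertible $L$. Differentiating in $m$, $a$ and $L$ gives (3). By (6),
$$a^T\tilde Ha=1,\qquad a_1^{-2}=|\tilde Ha|^2\le\kappa,\qquad L^T\bar HL=I.$$
These relations give the stated bounds.

**(b)** By (3) and smoothness, $|\nabla U(m)|\le\kappa\sqrt d$. The minimizer thus lies in the convex set of triangular parameters with
$$|m|\le1+\kappa\sqrt d,\qquad|A_{ij}|\le1,\qquad A_{ii}\ge\kappa^{-1/2}.$$
On this set, the reparameterization gradient has second moment at most $\mathrm{poly}(d,\kappa)$. After $r$ steps, projected stochastic gradient descent has mean squared parameter error at most $\mathrm{poly}(d,\kappa)/r$ (Nemirovski et al., 2009). Near the minimizer, the objective and $\xi\in L^2$ are $\mathrm{poly}(d,\kappa)$-Lipschitz in the parameters.

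To estimate $D$, we use
$$\mathbb E[\xi_t\xi_t^T]=\mathbb E\big[\xi(T,Z^{(1)})\,\xi(T,Z^{(2)})^T\big],$$
where $Z^{(1)},Z^{(2)}$ are standard Gaussians with correlation $t$. Thus $D$ and $\mathbb EU(X)$ have Monte Carlo estimators of polynomial variance. We project the estimate of $D$ onto the positive semidefinite matrices on $u^\perp$, which does not increase its Frobenius error. Markov's inequality completes the proof.

**(c)** Couple $T\sim Y_\delta$ and $\tilde T\sim Y_{\tilde\delta}$ so that $\|T-\tilde T\|_2=w$, and use the same $Z$. Let $X$ be the minimizer at $\delta$, and let $X'=X+a(\tilde T-T)$.

For a unit vector $g$, the function $g\cdot\nabla U(X)$ is $\kappa$-Lipschitz in each of $T$ and $Z$. By tensorization of variance and the Gaussian Poincaré inequality, its variance is at most $2\kappa^2$. Hence
$$\big|\mathbb E[(\tilde T-T)\nabla U(X)]\big|\le\sqrt2\,\kappa w.\tag{7}$$
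The variables $1,\tilde T,Z_1,\dots,Z_{d-1}$ are orthonormal, so Bessel's inequality gives
$$\big\|\mathbb E[(\nabla U(X')-\nabla U(X))(1,\tilde T,Z)^T]\big\|_F\le\kappa w.$$

Together, these show that the gradient of the objective at $\tilde\delta$ has norm at most $3\kappa w$ at the minimizer for $\delta$. By strong convexity, the two minimizers are within $3\kappa w$ of each other. Using (a) and the smoothness of $U$, we obtain $\|\xi-\tilde\xi\|_2\lesssim w$.

Both $\sqrt{\operatorname{tr}D}$ and $\sqrt{v^TDv}$ are seminorms of $\xi$. Conditioning on $(T,\tilde T,Z')$ is a contraction in $L^2$, so each changes by $\lesssim w$.

Finally, (7) gives $\mathbb EU(X')-\mathbb EU(X)\le\sqrt2\kappa w+\kappa w^2/2\lesssim w$, because $w\le2$. If $\tilde\delta\le\delta$, then $K(\tilde\delta)\le K(\delta)$, which proves the last claim. ∎

### B.2 Proof of Lemma 4

Let $q$ be the slice minimizer. Let $\tilde q$ be the law of $X-s\xi_t$, where $s>0$. This perturbation keeps $T$ fixed and replaces $Z$ by $Z-sL^{-1}\xi_t$. Given $(T,Z')$, it shifts a Gaussian of covariance $(1-t)I$. The chain rule and data processing give
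$$\mathrm{KL}(\tilde q\|q)\le\frac{s^2\,\mathbb E|L^{-1}\xi_t|^2}{2(1-t)}\le\frac{\kappa s^2\|\xi_t\|_2^2}{2(1-t)}.$$

Along $u^\perp$, the function $\log(q/\pi)$ has gradient $\xi$ and Hessian at most $\kappa I$. Also $\mathbb E[\xi\cdot\xi_t]=\|\xi_t\|_2^2$. Therefore,
$$0\le F(\tilde q)=\mathrm{KL}(\tilde q\|q)+\mathbb E_{\tilde q}\log\frac q\pi\le F(q)-s\|\xi_t\|_2^2+\frac{\kappa s^2}{1-t}\|\xi_t\|_2^2.$$
Taking $s=(1-t)/(2\kappa)$ gives $\|\xi_t\|_2^2\le4\kappa F(q)/(1-t)$. We multiply by $\sqrt{1-t}$ and integrate. ∎

### B.3 Proof of Lemma 5

If $\theta=0$, then $q_*$ belongs to the slice. Assume $\theta>0$.

**Step 1: common coordinates.** Complete $(e,e')$ to an orthonormal basis. Let $(T,S,G)$ be the coordinates of $(Y_{\delta_*},Z)$ in this basis. Then $T\sim Y_\delta$ and $\mathbb ES^2=1$, and $G\sim\mathcal N(0,I_{d-2})$ is independent of $(T,S)$.

The density of $(T,S)$ relative to the standard Gaussian is $(p_{\delta_*}/\varphi)(T\cos\theta+S\sin\theta)$, where $\varphi$ is the density of $N$. Let $\rho$ be the derivative of its logarithm in $S$. Then
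$$\|\rho\|_2=\sqrt{J_*}\sin\theta.$$
By the chain rule,
$$\Delta:=K(\delta_*)-K(\delta)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S\mid T)\,\big\|\,\mathcal N(0,1)\big).$$

In these coordinates, $q_*$ is the law of
$$X_*=m_*+a'T+L'(S,G).$$
Here $a_1':=u\cdot a'=|A_*^Tu|>0$, the map $L'$ takes values in $u^\perp$, and its first column is $v$.

Let $X=m+aT+LZ$ be the slice minimizer. Rotating $Z$, and compensating in $L$, leaves $X$, $\xi$ and $D$ unchanged. By a QR decomposition, we may thus assume that $L'=LM$, with $M$ upper triangular with positive diagonal. Set $\lambda=M_{11}$. Then $L^{-1}v=\lambda e_1$, and Lemmas 2 and 3 give
$$(2\kappa)^{-1}\le\lambda^2\le2\kappa.$$

**Step 2: convexity.** We use the same $T$ in $X$ and $X_*$, and we take $G=(Z_2,\dots,Z_{d-1})$. We couple $S$ with $Z_1$ in Step 3, independently of $G$ and keeping $Z_1$ independent of $T$. We have
$$X_*-X=(m_*-m)+(a'-a)T+L(M-I)Z+v(S-Z_1),$$
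and $v\cdot\nabla U(X)=\lambda Z_1+v\cdot\xi$. Convexity of $U$ and (3) give
$$\mathbb EU(X_*)-\mathbb EU(X)\ge\Big(\frac{a_1'}{a_1}-1\Big)+\sum_{i\ge2}(M_{ii}-1)+\lambda\,\mathbb E[Z_1S]-1+\mathbb E[(v\cdot\xi)S].$$
The ratio of the two determinants in (1) is $(a_1'/a_1)\prod_iM_{ii}$. Using $x-1\ge\log x$, we obtain
$$F_*-F(u,\delta)\ge\big(\lambda\,\mathbb E[Z_1S]-1-\log\lambda+\Delta\big)+\mathbb E[(v\cdot\xi)S].\tag{8}$$

**Step 3: the coupling.** We use the following result (Föllmer, 1985; Lehec, 2013). Let $V$ have finite divergence from $\mathcal N(0,1)$. Let $V_t$ be $tV$ plus an independent Brownian bridge, and let $f_t$ be the density of $V_t$. Then, for a Brownian motion $B$ in the filtration of $(V_t)$,
$$dV_t=dB_t+b_t\,dt,\qquad b_t=(\log f_t)'(V_t)+\frac{V_t}t,\qquad\mathbb E\int_0^1b_t^2\,dt=2\,\mathrm{KL}(V\|N).$$

We apply this conditionally on $T$ to $V=\lambda S$, and we set $Z_1=B_1$. The process $B$ is independent of $T$, as required. By Cauchy–Schwarz,
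$$\mathbb E(\lambda S-Z_1)^2\le\mathbb E\int_0^1b_t^2\,dt=2\Delta+\lambda^2-1-2\log\lambda.$$
Expanding the square shows that the bracket in (8) is nonnegative. Hence
$$F(u,\delta)-F_*\le-\mathbb E[(v\cdot\xi)S].\tag{9}$$

**Step 4: the remaining term.** Define
$$\ell_t=1+(\lambda^2-1)t,\qquad\rho_t=(\log f_t)'(V_t)+\frac{V_t}{t\ell_t}.$$
We can write $V_t=t\lambda S+\sqrt{t(1-t)}\,N'$, and the squares of the two coefficients sum to $t\ell_t$. Given $T$, the scores of $S$ and $N'$ are $\rho-S$ and $-N'$. Integration by parts in each of them gives
$$(\log f_t)'(V_t)=\frac1{t\ell_t}\,\mathbb E\Big[t\lambda(\rho-S)-\sqrt{t(1-t)}\,N'\;\Big|\;T,V_t\Big].$$
Thus $\rho_t=(\lambda/\ell_t)\,\mathbb E[\rho\mid T,V_t]$, and
$$\|\rho_t\|_2\le\frac\lambda{\ell_t}\sqrt{J_*}\sin\theta.$$

Moreover, $b_t=\rho_t+(\lambda^2-1)V_t/\ell_t$. Hence $d(V_t/\ell_t)=(dB_t+\rho_t\,dt)/\ell_t$, which yields
$$S=\lambda\int_0^1\frac{dB_t}{\ell_t}+\lambda\int_0^1\frac{\rho_t}{\ell_t}\,dt.$$

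The first integral is a multiple of $Z_1$ plus a centered Gaussian independent of $(T,Z)$. By Lemma 3(a), it is orthogonal to $\xi$.

For the second integral, condition on $T$ and the path up to time $t$. This determines $\rho_t$, and it replaces $v\cdot\xi$ by $\mathbb E[v\cdot\xi\mid T,B_t]$. The latter is a further conditional expectation of $v\cdot\xi_t$, with $Z_1'=B_t/\sqrt t$. Since $\lambda^2/\ell_t^2\le\max(\lambda^2,\lambda^{-2})\le2\kappa$, we get
$$\big|\mathbb E[(v\cdot\xi)S]\big|\le2\kappa\sqrt{J_*}\sin\theta\int_0^1\|v\cdot\xi_t\|_2\,dt.$$
By Cauchy–Schwarz with weight $\sqrt{1-t}$, the integral is at most $\sqrt{2\,v^TDv}$. Together with (9), this proves the lemma. ∎

## C Guarantees for an Unknown Skew Direction

### C.1 Proof of Lemma 6

For a centered vector $X$, define the third-moment operator
$$\mathcal M_X(\Gamma)=\mathbb E[X\,(X^T\Gamma X)].$$
It maps symmetric matrices, with the Frobenius norm, to $\mathbb R^d$.

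Langevin Monte Carlo samples from $\pi$ within total variation $\varepsilon'$ in time $\mathrm{poly}(d,\kappa,1/\varepsilon')$ (Dalalyan, 2017). With polynomially many samples, we estimate the covariance and the third-moment operator of $\pi$ within $\min(\sqrt\varepsilon,1/(2\kappa))$ in operator norm, with probability $0.99$. Call the estimates $\hat\Sigma$ and $\hat{\mathcal M}$. Let $\hat a$ be a leading left singular vector of $\hat{\mathcal M}$, and take $u_0\propto\hat\Sigma^{-1}\hat a$.

Let $X$ and $X'$ be centered versions of $q_*$ and $\pi$. By Talagrand's inequality, we can couple them so that $\|X-X'\|_2\le w:=\sqrt{2F_*}$. Their covariances then differ by at most $3w$ in operator norm. For $|g|=\|\Gamma\|_F=1$,
$$g\cdot(\mathcal M_X-\mathcal M_{X'})(\Gamma)=\mathbb E\big[(g\cdot X)(X-X')^T\Gamma(X+X')\big]+\mathbb E\big[g\cdot(X-X')\;X'^T\Gamma X'\big].$$

The first term is at most $w\,\|g\cdot X\|_4(\|\Gamma X\|_4+\|\Gamma X'\|_4)$. This is $O(w)$, because the $L^4$ and $L^2$ norms of a seminorm are comparable under log-concave laws (Borell, 1974). The second term is at most $w\operatorname{Var}(X'^T\Gamma X')^{1/2}\le2w$, by the Poincaré inequality for $\pi$. Therefore,
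$$\|\hat\Sigma-\Sigma_*\|_{\rm op}+\|\hat{\mathcal M}-\mathcal M_X\|_{\rm op}\lesssim\sqrt\tau.$$

Let $a_*=A_*e_1$. Then $\mathcal M_X(\Gamma)=\beta\delta_*^3\,(a_*^T\Gamma a_*)\,a_*$. This operator has rank one, and its norm is $\gtrsim\delta_*^3$.

If $\delta_*=0$, then $J_*=0$ and there is nothing to prove. Otherwise, singular vector perturbation gives
$$\big|\hat a-a_*/|a_*|\big|\lesssim\sqrt\tau/\delta_*^3$$
for one choice of sign. Since $A_*^T\Sigma_*^{-1}a_*=e_1$, it follows that
$$\big|A_*^T\hat\Sigma^{-1}\hat a-e_1/|a_*|\big|\lesssim\sqrt\tau/\delta_*^3.$$
Hence $\sin\theta_0\lesssim\sqrt\tau/\delta_*^3$. The sine is the same for both signs of $u_0$, and one sign has $\theta_0\le\pi/2$. Finally, $J_*\lesssim\delta_*^6$ by Lemma 2. ∎

### C.2 Proof of Theorem 1

Coupling through the same $W$ and $N$ gives
$$\mathcal W_2(Y_\delta,Y_{\tilde\delta})\le\sqrt{3|\delta-\tilde\delta|}.\tag{10}$$
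We solve the slices $(\pm u_0,\delta)$ to accuracy $\varepsilon$ for all multiples $\delta$ of $\varepsilon^2$ in $[0,1)$, and return the best solution.

By (4) and Lemma 6, one sign satisfies $F(\pm u_0,\delta_*\cos\theta_0)\lesssim\tau$. By (10) and Lemma 3(c), rounding $\delta$ down to the grid costs $\lesssim\varepsilon$. The output therefore satisfies $F\le\kappa^C(F_*+\varepsilon)$. It remains to replace $\varepsilon$ by $\varepsilon\kappa^{-C}$. ∎

### C.3 Proof of Theorem 2

Each node has at most $2k(k+1)$ children. The number of subproblems is thus $\exp(\mathrm{poly}(k))\,\mathrm{poly}(1/\varepsilon)$. By Lemma 3(b) and a union bound, all of them and the initialization succeed with probability $0.9$ within the stated time. We work on this event. No implied constant below depends on $C_0$.

**Choice of the tree.** Take the root given by Lemma 6. Take $\hat\delta\in\mathcal G$ within $(\varepsilon/k)^2$ of $\delta_*$. Let $\sigma$ be the smallest power of two that is at least $\max(\sin\theta_0,\sqrt\varepsilon)$. Since $J_*\le\kappa$,
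$$J_*\sigma^2\lesssim\tau.\tag{11}$$

Call a node *good* if $F(u,\delta_*\cos\theta)\le F_*+\eta\tau$. We show that every node with $\theta\le\theta_0$ that is not good has a child with
$$\cos\theta'>\cos\theta+(\sigma/k)^2.\tag{12}$$

**The exact matrix.** Let $u$ be such a node, so that $\theta>0$. Write $D=D(u,\delta_*\cos\theta)$. By (4), (11) and Lemma 4, we have $\operatorname{tr}D\lesssim\tau$. By Lemma 5 and (11),
$$\eta\tau\lesssim\frac{\sin\theta}\sigma\sqrt{\tau\;v^TDv}.$$
Since $\sin\theta\le\sigma$ and $v^TDv\lesssim\tau$, we conclude that
$$v^TDv\gtrsim\eta^2\tau,\qquad\sin\theta\gtrsim\eta\sigma.\tag{13}$$

**The estimated matrix.** We have $0\le1-\cos\theta\le\sigma^2$. Hence some $c=1-j\sigma^2/k$ is within $\sigma^2/k$ of $\cos\theta$. By (2), (10) and (11),
$$\mathcal W_2\big(Y_{\delta_*\cos\theta},Y_{c\hat\delta}\big)\le\sqrt{J_*}\,\frac{\sigma^2}k+\frac{\sqrt3\,\varepsilon}k\lesssim\frac{\sqrt\tau}k.$$
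For large $C_0$, Lemma 3(c) shows that the corresponding estimate satisfies
$$v^T\hat Dv\gtrsim\eta^2\tau,\qquad\operatorname{tr}\hat D\lesssim\tau.$$

The eigenvalues beyond the leading $k$ contribute at most $2\operatorname{tr}\hat D/k$ to $v^T\hat Dv$. For large $C_0$, this is at most half of the total. Some leading eigenvector $g$ therefore satisfies
$$(g\cdot v)^2\ge\frac{v^T\hat Dv}{2\operatorname{tr}\hat D}\gtrsim\eta^2.$$
Choose its sign so that $g\cdot v>0$, and put $h=\sigma/k$. By (13), for large $C_0$,
$$(g\cdot v)\sin\theta\ge50\kappa h.\tag{14}$$

**The step.** Let $z=A_*^Tg/|A_*^Tu|$. By Lemma 2,
$$|z|\le2\sqrt\kappa,\qquad z\cdot e'\ge(g\cdot v)/\sqrt2,$$
and we may assume $h|z|\le1/2$. The vector $A_*^T(u+hg)$ is a positive multiple of $e+y$, where
$$y=\frac{h\,(z-(z\cdot e)e)}{1+h\,z\cdot e}\perp e.$$
We have $|y|^2\le\min(1,16\kappa h^2)$ and $y\cdot e'\ge0.4\,h\,(g\cdot v)$. Using (14),
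$$\cos\theta'=\frac{\cos\theta+(y\cdot e')\sin\theta}{\sqrt{1+|y|^2}}\ge\cos\theta+(y\cdot e')\sin\theta-|y|^2\ge\cos\theta+4\kappa h^2.$$
This proves (12).

**Conclusion.** Suppose that the tree has no good node. Then $k^2$ applications of (12) increase the cosine by more than $\sigma^2\ge1-\cos\theta_0$, which is impossible. So a good node exists.

At that node, rounding $\delta_*\cos\theta$ down to $\mathcal G$ costs $\lesssim\varepsilon/k$, by (10) and Lemma 3(c). This is at most $\varepsilon/2$ for large $C_0$. We carry out the optimization and estimation in the last step of the algorithm to accuracy $\varepsilon/6$. The output then satisfies
$$F\le F_*+\eta\tau+\varepsilon\le(1+\eta)F_*+2\varepsilon.\qquad∎$$

## D Hardness for Gaussian Variance-mean Mixtures

### D.1 The Posterior

Motzkin & Straus (1965) show that the maximum of $\sum_{\{i,j\}\in E}y_iy_j$ over the probability simplex is $\frac12(1-1/\omega)$. To maximize $p$ on the unit sphere, give the edge coordinates norm $b$ and apply Cauchy–Schwarz to them. This yields
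$$P:=\max_{|x|=1}p(x)^2=\max_{0\le b\le1}b^2(1-b^2)^2\cdot\tfrac12\big(1-\tfrac1\omega\big)=\tfrac2{27}\big(1-\tfrac1\omega\big).$$

For each edge, take the four feature vectors $c=\sigma_1e_i+\sigma_2e_j+\sigma_1\sigma_2e_{ij}$ with $\sigma_1,\sigma_2\in\{\pm1\}$. Summing over all features gives $\sum_c(c\cdot x)^3=24\,p(x)$. Define
$$r(t)=\log\frac{3+e^t}4-\frac t4-\frac{3t^2}{32},\qquad R(x)=\sum_cr(s\,c\cdot x),\qquad U(x)=\tfrac12|x|^2+R(x).$$
Here $s=n^{-C}$ for a large integer $C$. In this appendix, $O(\cdot)$ hides fixed polynomials in $n$ that do not depend on $s$.

Up to constants, the logarithms are logistic losses with offset $-\log3$. For small $s$, the other terms form a positive definite quadratic, which is a Gaussian prior.

The function $r$ has bounded derivatives of orders two to four, and $r(t)=t^3/64+O(t^4)$. With $\zeta=3s^3/8$, we obtain
$$\begin{gathered}\|\nabla^2R\|_{\rm op}=O(s^2),\qquad|\nabla R|\le O(s^3)|x|^2,\qquad|R|\le O(1)\min(s^2|x|^2,s^3|x|^3),\\|R-\zeta p|\le O(s^4)|x|^4,\qquad|\nabla(R-\zeta p)|\le O(s^4)|x|^3.\end{gathered}\tag{15}$$
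This proves part (a) of Theorem 3.

Let $\gamma=\mathcal N(0,I_d)$ and $G\sim\gamma$. Expanding the exponential and using (15), we have
$$F(\gamma)=\log\mathbb E\,e^{-(R(G)-\mathbb ER(G))}=\tfrac12\operatorname{Var}R(G)+O(s^9)=\tfrac12\zeta^2|E|+O(s^7).\tag{16}$$
We study the difference
$$\Psi(q):=F(q)-F(\gamma)=\mathrm{KL}(q\|\gamma)+\mathbb E_qR-\mathbb E_\gamma R.$$

### D.2 Two Estimates

**Lemma 7.** *Some $q\in\mathcal Q$ has $\Psi(q)\le-3\zeta^2P+O(s^7)$.*

**Proof.** Choose a unit vector $u$ with $\beta\,p(u)=-|\beta|\sqrt P$. Choose $\delta$ with $|\beta|\delta^3=6\zeta\sqrt P$. Let $Y$ have component $Y_\delta$ along $u$ and independent standard Gaussian components in $u^\perp$.

By Lemma 1, $\mathrm{KL}(Y\|\gamma)\le3\zeta^2P+O(s^8)$. The third-moment tensor of $Y$ is $\beta\delta^3u^{\otimes3}$, so $\zeta\,\mathbb Ep(Y)=-6\zeta^2P$.

By Talagrand's inequality, we can couple $Y$ and $G$ with $\|Y-G\|_2=O(s^3)$. By (15), the expectations of $R-\zeta p$ at $Y$ and at $G$ differ by $O(s^7)$. Adding the three terms proves the claim. ∎

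**Lemma 8.** *If $q$ is axial with axis $\bar a$ and $\Psi(q)\le0$, then*
$$\Psi(q)\ge-3\zeta^2\,p(\bar a)^2\Big(1+\frac3{d-1}\Big)-O(s^7).$$

**Proof.** First, we show that $q$ is close to $\gamma$. Since $F(q)$ is finite, $q$ has a finite second moment and $H:=\mathrm{KL}(q\|\gamma)$ is finite. Talagrand's inequality and (15) give
$$H\le|\mathbb E_qR-\mathbb E_\gamma R|\le O(s^3)\sqrt H+O(s^2)H.$$
Hence $H=O(s^6)$.

Next, we remove the affine part. Let $m$ and $\Sigma$ be the mean and covariance of $q$. Standardize the vector in Definition 2 and take a polar decomposition. This shows that $q$ is the law of $m+\Sigma^{1/2}Y$, where $Y$ is centered and isotropic. Its law is invariant under the orthogonal maps fixing a unit vector $u\propto\Sigma^{-1/2}\bar a$. We have
$$H=\mathrm{KL}(Y\|\gamma)+\mathrm{KL}(\mathcal N(m,\Sigma)\|\gamma).$$
Therefore $|m|$, $\|\Sigma^{1/2}-I\|_F$ and $|u-\bar a|$ are $O(s^3)$. We can also couple $Y$ and $G$ with $\|Y-G\|_2=O(s^3)$. By (15),
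$$\mathbb E_qR-\mathbb ER(Y)=\mathbb E\big[\nabla R(G)\cdot\big(m+(\Sigma^{1/2}-I)G\big)\big]+O(s^8).$$
The coordinates of $\nabla p(G)$ are orthogonal to affine functions of $G$. We may thus replace $R$ by $R-\zeta p$ on the right, which shows that the difference is $O(s^7)$.

Finally, let $\bar R$ and $\bar p$ be the averages of $R$ and $p$ over the orthogonal maps fixing $u$. Averaging does not change expectations at $Y$ or at $G$, and it preserves (15). The Gibbs variational inequality and the expansion used in (16) give
$$\begin{aligned}\Psi(q)&\ge\mathrm{KL}(Y\|\gamma)+\mathbb E\bar R(Y)-\mathbb E\bar R(G)-O(s^7)\\&\ge-\log\mathbb E\,e^{-(\bar R(G)-\mathbb E\bar R(G))}-O(s^7)\\&\ge-\tfrac12\zeta^2\operatorname{Var}\bar p(G)-O(s^7).\end{aligned}$$

The cubic $p$ is multilinear, so $p$ and $\bar p$ are harmonic. Write $x=x_1u+x_\perp$. Invariance and harmonicity force
$$\bar p(x)=p(u)\Big(x_1^3-\frac{3x_1|x_\perp|^2}{d-1}\Big)=p(u)\Big[\mathrm{He}_3(x_1)-3x_1\Big(\frac{|x_\perp|^2}{d-1}-1\Big)\Big].$$
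Its variance is $p(u)^2\big(6+\frac{18}{d-1}\big)$. Since $p(u)=p(\bar a)+O(s^3)$, the claim follows. ∎

### D.3 Proof of Theorem 3(b)

Set $\varepsilon=\zeta^2/(100n^2)$. Since $|E|\le n^2/2$, equation (16) gives
$$\eta F(\gamma)\le\frac{\zeta^2}{100n^2}+O(s^7).$$
By Lemma 7, any $q$ as in the theorem satisfies
$$\Psi(q)\le\zeta^2\Big(-3P+\frac2{100n^2}\Big)+O(s^7).$$
This is negative because $3P\ge1/9$, so Lemma 8 applies.

With $d=100n^2$, we have $9P/(d-1)\le1/(100n^2)$. Choose $s$ small enough that the $O(s^7)$ terms total at most $\zeta^2/(100n^2)$. Comparing the two bounds on $\Psi(q)$ gives
$$0\le3P-3p(\bar a)^2\le\frac4{100n^2}.$$
Multiplying by $9/2$ proves the theorem. ∎
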